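\documentclass[amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Reflection Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Rt}{\bm{\mathcal{R}}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Subordination for sums of bounded rectangular matrices with rotationally invariant noise:\\ a proof by one reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Denoising a large data matrix requires knowing how noise moves the singular vectors of the signal. For rotationally invariant additive noise, Landau, Mel and Ganguli answered this question with a subordination relation: the mean block resolvent of the data is asymptotically the block resolvent of the signal, at an argument shifted by the block $\mathcal R$-transform of the noise. We give an elementary proof for real signal and noise matrices of bounded operator norm, the setting of their derivation. We conjugate the noise by one random reflection and apply the resolvent identity. The only probabilistic estimates needed are the variances of a linear and a quadratic form in independent signs. The proof uses no spherical integral, asymptotic freeness, integration by parts or concentration of Haar measure. It yields: (1) for large spectral parameter, the relation in operator norm with error $O(n^{-1/2})$, where $n$ is the smaller dimension, together with a mean-square version for a single sample; (2) when the signal and noise spectra converge, the analytically continued relation at every fixed non-real spectral parameter, without a rate. Self-averaging of the data spectrum and additivity of the block $\mathcal R$-transform are obtained along the way.
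\end{abstract}

\maketitle

\section{Introduction}

Many data sets take the form of a large rectangular matrix $R=Y+X$, in which a signal $Y$ is corrupted by noise $X$. When the rank of $Y$ is comparable to its size, each singular vector of the signal is typically spread over many singular vectors of the data. An estimator of $Y$ or of $YY^T$ has to account for this spreading.

Landau, Mel and Ganguli \cite{LMG} computed it for noise whose law is invariant under left and right rotations. Their main result is the large-size relation
\begin{equation}\label{eq:main}
\E\,\bm G^R(\bm z)=\bm G^Y\big(\bm z-\Rt^X(\bm g^R(\bm z))\big),
\end{equation}
where $\bm G$, $\bm g$ and $\Rt$ are the block resolvent, block Stieltjes transform and block $\mathcal R$-transform. Equality means that the two sides have asymptotically the same normalized trace against any bounded Hermitian test matrix. They derive \eqref{eq:main} for matrices of bounded norm and large $\bm z$, and then use it near the real axis to obtain overlaps, denoisers and covariance estimators. Pourkamali and Macris \cite{PM} reached the relation independently by the replica method, following work on symmetric matrices \cite{Bun}.

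In this work we prove \eqref{eq:main} for matrices of bounded norm, with the operator norm in place of test matrices. When the spectra converge we also justify its continuation to all non-real arguments. Our contribution is the proof, and its new ingredient is a way to compare a fixed vector $u$ with a random sign vector $h$. After the noise is reflected along $u+h$, the old noise and the new noise are \emph{each} independent of $h$, although they differ by an explicit matrix of rank at most two that is built from $h$.

Section~\ref{sec:motivation} explains which parts of the existing arguments this observation removes. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states and proves the theorem, and then reads off the singular vector overlaps. Section~\ref{sec:discussion} compares the proof with earlier work and credits what it borrows. Appendix~\ref{app:R} constructs the block $\mathcal R$-transform, and Appendix~\ref{app:variants} treats variants of the noise model.

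\section{A Motivation: The Cost of Averaging First}\label{sec:motivation}

The derivation in \cite{LMG} starts from a free energy. It compares quenched and annealed averages by a logarithmic Sobolev inequality, evaluates a block spherical integral by a saddle point, takes a second saddle point, and differentiates the result. An alternative is to establish asymptotic freeness with amalgamation \cite{BG09} and then apply operator-valued subordination \cite{MS}. Both of these are substantial theorems.

The most direct rigorous method we know is due to Pastur and Vasilchuk \cite{PV}. It was developed into matrix subordination by Kargin \cite{Kargin} (see also \cite{BBCF}), and carried over to singular values of square matrices by Benaych-Georges \cite{BG17}. For unitarily invariant Hermitian noise, differentiating along the group gives
\begin{equation}\label{eq:PV}
\E\big[\tau(G)\,GX\big]=\E\big[\tau(XG)\,G\big],
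\end{equation}
where $G$ is the resolvent of the sum and $\tau$ is the normalized trace. For real matrices there are further terms. Since \eqref{eq:PV} holds only on average, a second argument is needed before the traces can be taken out of the expectations. This is a separate variance theorem in \cite{PV}, and concentration of measure on the group in \cite{Kargin,BG17}. Concentration is used once more in \cite{Kargin} to return from the mean resolvent to the entries of a single sample.

The reflection gives the analogue of \eqref{eq:PV} \emph{without the expectations}, entry by entry, up to a small mean-square error. We can then divide by the random trace, and there is nothing to decouple. One short computation thus replaces the differentiation, the variance bounds and the return to a single sample.

\section{Mathematical Preliminaries}\label{sec:prelim}

Put $N=N_1+N_2$ and $n=\min(N_1,N_2)$. We identify a pair $\bm z=(z_1,z_2)\in\CC^2$ with the matrix $\operatorname{diag}(z_1I_{N_1},z_2I_{N_2})$. Thus pairs are multiplied and inverted componentwise, and $|\bm z|=\max_a|z_a|$. The operator norm is $\|\cdot\|$. For an $N\times N$ matrix $A$, let $\tau_a(A)=N_a^{-1}\operatorname{Tr}A_{aa}$ and $\bm\tau=(\tau_1,\tau_2)$.

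As in \cite{LMG}, a real $N_1\times N_2$ matrix $M$ has Hermitianization, block resolvent and block Stieltjes transform
\[
\bm M=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad
\bm G^M(\bm z)=(\bm z-\bm M)^{-1},\qquad
\bm g^M(\bm z)=\bm\tau\big(\bm G^M(\bm z)\big).
\]
Let $\rho_a^M$ be the distribution of the singular values of $M$, padded with zeros to $N_a$ values, and write $b=3-a$. Block multiplication gives
\begin{equation}\label{eq:explicit}
\bm G^M(\bm z)=\big((z_2,z_1)+\bm M\big)(z_1z_2-\bm M^2)^{-1},\qquad
g_a^M(\bm z)=z_b\int\frac{\rho_a^M(ds)}{z_1z_2-s^2}.
\end{equation}

We use two open sets of spectral parameters,
\[
\Omega_0=\{\bm z:\ |z_1|,|z_2|>10\}\quad\subset\quad\Omega=\{\bm z:\ z_1z_2\notin[0,4]\}.
\]
The set $\Omega$ contains $(z,z)$ for every non-real $z$. It is connected, as one sees in the coordinates $(z_1,z_1z_2)$.

For $\|M\|\le2$, both $\bm G^M$ and $1/\bm g^M$ are holomorphic and locally bounded on $\Omega$, uniformly in $M$ and the dimensions. Indeed, let $\delta$ be the distance from $z_1z_2$ to $[0,4]$. Then \eqref{eq:explicit} gives $\|\bm G^M\|\le(|\bm z|+2)/\delta$. A rotation of $\CC$ places the segment $z_1z_2-[0,4]$ in the half-plane $\operatorname{Re}\ge\delta$, so $|g_a^M|\ge|z_b|\,\delta/(|z_1z_2|+4)^2$.

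For large arguments the Neumann series gives
\begin{equation}\label{eq:neumann}
\|\bm G^M(\bm z)\|\le\frac1{\kappa-m},\qquad
\|\bm G^M(\bm z)\bm z-I\|\le\frac m{\kappa-m}
\qquad\text{if }\|M\|\le m<\kappa\le|z_1|,|z_2|.
\end{equation}

The block $\mathcal R$-transform is $\Rt^M(\bm t)=(\bm g^M)^{-1}(\bm t)-1/\bm t$, where the functional inverse is taken near infinity. For $\|M\|\le1$ it is defined on $T=\{|\bm t|\le1/8\}$, where it satisfies
\begin{gather}
|\Rt^M(\bm t)|\le\tfrac13,\qquad |\Rt^M(\bm t)-\Rt^M(\bm t')|\le5|\bm t-\bm t'|,\label{eq:Rbounds}\\
\Rt^M\big(\bm g^M(\bm\xi)\big)=\bm\xi-1/\bm g^M(\bm\xi)\qquad\text{if }|\xi_1|,|\xi_2|\ge9.\label{eq:Rdef}
\end{gather}
If $\rho_1^M$ and $\rho_2^M$ converge weakly, then $\Rt^M$ converges on $T$ to the transform $\Rt^M_\infty$ of the limit. These deterministic facts are checked in Appendix~\ref{app:R}.

We quote two textbook results.
\begin{itemize}
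\item \emph{Contraction principle.} A self-map $F$ of a closed polydisc with Lipschitz constant $\theta<1$ has a unique fixed point $p$, and $|y-p|\le|y-F(y)|/(1-\theta)$ for every $y$. In particular, if maps with a common $\theta$ converge pointwise, their fixed points converge.
\item \emph{Vitali's theorem} \cite[Ch.~1]{Nar}. A locally uniformly bounded sequence of holomorphic functions on a connected open subset of $\CC^2$ that converges on a nonempty open subset converges everywhere, and its limit is holomorphic.
\end{itemize}

\section{Resolvents and Singular Vectors of Rectangular Sums}\label{sec:main}

\subsection{The Subordination Relation}

Let $X_0$ and $Y$ be deterministic real $N_1\times N_2$ matrices. Let $O_1,O_2$ be independent Haar orthogonal matrices, and set
\[
X=O_1X_0O_2^T,\qquad R=Y+X.
\]
The transforms $\bm g^X$ and $\Rt^X$ are deterministic, while $\bm g^R$ is random. Any fixed bound on $\|X_0\|$ and $\|Y\|$ can be scaled to $1$.

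\begin{theorem}
Assume $\|X_0\|,\|Y\|\le1$.

(i) For each $\bm z\in\Omega_0$ there is a constant $C$, depending only on $\bm z$, such that for all deterministic unit vectors $u,w\in\CC^N$,
\begin{equation}\label{eq:sample}
\E\,\Big|w^T\Big[\bm G^R(\bm z)-\bm G^Y\big(\bm z-\Rt^X(\bm g^R(\bm z))\big)\Big]u\Big|^2\le\frac Cn .
\end{equation}
Moreover $\E|\bm g^R(\bm z)-\bm t^*|^2\le C/n$, where $\bm t^*$ is the unique solution in $T$ of
\begin{equation}\label{eq:additive}
\bm z-1/\bm t^*=\Rt^X(\bm t^*)+\Rt^Y(\bm t^*).
\end{equation}
With $\bar{\bm g}$ equal to either $\E\,\bm g^R(\bm z)$ or $\bm t^*$,
\begin{equation}\label{eq:mean}
\big\|\E\,\bm G^R(\bm z)-\bm G^Y\big(\bm z-\Rt^X(\bar{\bm g})\big)\big\|\le\frac C{\sqrt n}.
\end{equation}

(ii) Suppose also that $n\to\infty$ and that $\rho_a^X,\rho_a^Y$ converge weakly for $a=1,2$. Then $\bm g^R$ converges in $L^2$, at each point of $\Omega$, to a deterministic holomorphic function $\bm g_\infty$. The function
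\[
\bm\zeta(\bm z)=\bm z-\Rt^X_\infty(\bm g_\infty(\bm z))
\]
extends holomorphically from $\Omega_0$ to $\Omega$. For each $\bm z\in\Omega$, the matrix $\bm G^Y(\bm\zeta(\bm z))$ exists for large $n$, and
\begin{equation}\label{eq:limit}
\big\|\E\,\bm G^R(\bm z)-\bm G^Y(\bm\zeta(\bm z))\big\|\longrightarrow0 .
\end{equation}
\end{theorem}

Since $|N^{-1}\operatorname{Tr}AB|\le\|A\|\|B\|$, the bounds \eqref{eq:mean} and \eqref{eq:limit} imply \eqref{eq:main} against every bounded test matrix. Taking block traces gives the subordination relation for $\bm g^R$. In the limit, the left side of \eqref{eq:additive} is by definition the block $\mathcal R$-transform of the data at $\bm g_\infty(\bm z)$, so \eqref{eq:additive} is the additivity of that transform.

Throughout the proof we abbreviate $\bm G=\bm G^R(\bm z)$ and $\bm g=\bm g^R(\bm z)$. We introduce the random pairs
\[
\bm r=\bm\tau(\bm X\bm G)/\bm g,\qquad \bm q=\bm\tau(\bm Y\bm G)/\bm g .
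\]
Applying $\bm\tau$ to $(\bm z-\bm X-\bm Y)\bm G=I$ gives the exact identity
\begin{equation}\label{eq:sum}
\bm z-1/\bm g=\bm r+\bm q .
\end{equation}
We call a quantity \emph{bounded} if it is at most a deterministic constant $C$ depending only on $\bm z$. We write $U\approx V$ if $\E|U-V|^2\le C/n$ for such a constant. This relation is preserved by sums and by multiplication with bounded random variables, whatever their dependence. By Section~\ref{sec:prelim}, $\bm G$, $1/\bm g$, $\bm r$ and $\bm q$ are bounded.

\subsection{One Reflection}\label{sec:reflection}

The following lemma says that, next to the resolvent, the noise acts as the pair of scalars $\bm r$.

\begin{lemma}
For $\bm z\in\Omega$ and deterministic $u,w\in\CC^N$ of norm at most one,
\begin{equation}\label{eq:key}
w^T\bm G\,(\bm X-\bm r)\,u\approx0 .
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $u$ to be a real unit vector supported in one block $a$. Let $h$ be independent of $X$ and supported in the same block, with independent uniform entries $\pm N_a^{-1/2}$. If a bounded vector $v$ and a bounded matrix $A$ are independent of $h$, then
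\begin{equation}\label{eq:signs}
v^Th\approx0,\qquad h^TAh\approx\tau_a(A).
\end{equation}
Indeed, $\E_h|v^Th|^2\le\|v\|^2/N_a$, and $\E_h|h^TAh-\tau_a(A)|^2=N_a^{-2}\sum_{i<j}|A_{ij}+A_{ji}|^2\le2\|A\|^2/N_a$, with indices in block $a$.

Put $d=u+h$ and reflect along $d$:
\[
D=\frac{2dd^T}{\|d\|^2},\qquad S=I-D,\qquad \bm X'=S\bm XS,\qquad \bm G'=(\bm z-\bm Y-\bm X')^{-1},
\]
with $D=0$ if $d=0$. For each value of $h$, the matrix $S$ is block diagonal and orthogonal, so the conditional law of $\bm X'$ is the law of $\bm X$. Hence \emph{$\bm X'$ is also independent of $h$}, and \eqref{eq:signs} applies to functions of $\bm X'$ as well as to functions of $\bm X$.

The relation $\bm X'S=S\bm X$ reads $\bm X'-\bm X=\bm X'D-D\bm X$. The resolvent identity therefore gives
\begin{equation}\label{eq:ranktwo}
\bm G'-\bm G=\bm G'\bm X'D\,\bm G-\bm G'D\,\bm X\bm G .
\end{equation}
Multiply by $w^T$ on the left and by $h$ on the right. The left side is $\approx0$ by \eqref{eq:signs}. On the right we may replace $D$ by $dd^T$, because $\|D-dd^T\|\le\big|2-\|d\|^2\big|=2|u^Th|\approx0$. Thus
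\[
0\approx(w^T\bm G'\bm X'd)(d^T\bm Gh)-(w^T\bm G'd)(d^T\bm X\bm Gh).
\]
Each of the four factors is bounded and involves only one of $\bm X,\bm X'$. Substituting $d=u+h$ and applying \eqref{eq:signs} to each factor, we get
\[
0\approx(w^T\bm G'\bm X'u)\,\tau_a(\bm G)-(w^T\bm G'u)\,\tau_a(\bm X\bm G).
\]
By \eqref{eq:ranktwo}, the bounded matrices $\bm G'-\bm G$ and $\bm X'\bm G'-\bm X\bm G=(\bm z-\bm Y)(\bm G'-\bm G)$ have rank at most two. So we may put primes inside both traces at a cost of $O(1/N_a)$. The expression then depends on $\bm X'$ alone, and we may erase all primes because $\bm X'$ has the law of $\bm X$. Dividing by $g_a$ gives \eqref{eq:key}.
\end{proof}

\subsection{Large Spectral Parameter: Proof of Part (i)}

Fix $\bm z\in\Omega_0$. By \eqref{eq:neumann}, $\bm g\in T$ and $\|\bm G\bm z-I\|\le1/4$. Since $\bm\tau(\bm X)=0$, we have $\bm r=\bm\tau(\bm X(\bm G\bm z-I))/\bm\tau(\bm G\bm z)$, so $|\bm r|\le1/3$. Likewise $|\bm q|\le1/3$. In particular, the components of $\bm z-\bm r$ and $\bm z-\bm q$ have modulus at least $9$.

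\emph{Subordination with the shift $\bm r$.} The resolvent identity gives
\[
\bm G-\bm G^Y(\bm z-\bm r)=\bm G\,(\bm X-\bm r)\,\bm G^Y(\bm z-\bm r).
\]
If $u$ lies in one block, so does each $\bm Y^ku$. The Neumann series then reads $\bm G^Y(\bm z-\bm r)u=\sum_{k\ge0}c_k\bm Y^ku$, with random scalars $|c_k|\le9^{-k-1}$. Apply the lemma to each deterministic vector $\bm Y^ku$ and sum using the triangle inequality in $L^2$. By linearity, for all unit $u,w$,
\begin{equation}\label{eq:sub}
w^T\bm Gu\approx w^T\bm G^Y(\bm z-\bm r)u .
\end{equation}
Averaging over the coordinate vectors $u=w$ of each block gives $\bm g\approx\bm g^Y(\bm z-\bm r)$.

\emph{Identification of the shift.} The matrix $O_1^TRO_2=X_0+O_1^TYO_2$ follows the same model with signal and noise exchanged. Block traces are invariant under this rotation, so the exchange fixes $\bm g$ and swaps $\bm r$ with $\bm q$. Hence $\bm g\approx\bm t$, where $\bm t:=\bm g^X(\bm z-\bm q)$. By \eqref{eq:neumann}, $\bm t\in T$ and $1/\bm t$ is bounded. Now \eqref{eq:Rbounds}, \eqref{eq:Rdef} and \eqref{eq:sum} give
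\begin{equation}\label{eq:shift}
\Rt^X(\bm g)\approx\Rt^X(\bm t)=\bm z-\bm q-1/\bm t\approx\bm z-\bm q-1/\bm g=\bm r .
\end{equation}
The map $\bm p\mapsto\bm G^Y(\bm z-\bm p)$ is Lipschitz on $|\bm p|\le1/3$, by \eqref{eq:neumann} and the resolvent identity. So \eqref{eq:sub} and \eqref{eq:shift} prove \eqref{eq:sample}.

\emph{Self-averaging.} By symmetry we also have $\Rt^Y(\bm g)\approx\bm q$. Identity \eqref{eq:sum} then becomes $\bm g\approx\Psi(\bm g)$, where
\[
\Psi(\bm t)=\bm z^{-1}\big[1+\bm t\,\Rt^X(\bm t)+\bm t\,\Rt^Y(\bm t)\big]
\]
is a deterministic map. By \eqref{eq:Rbounds}, on $T$ we have $|\Psi|\le\frac1{10}(1+\frac1{12})<\frac18$, and $\Psi$ has Lipschitz constant at most $\frac1{10}(\frac23+\frac{10}8)<\frac15$. A fixed point cannot have a zero component, so the fixed points are exactly the solutions of \eqref{eq:additive}. The contraction principle gives a unique $\bm t^*$, and $\bm g\approx\bm t^*$. It follows that $\bm g\approx\E\,\bm g$ as well.

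By the Lipschitz bounds, we may therefore replace $\bm g^R(\bm z)$ by $\bar{\bm g}$ in \eqref{eq:sample}. Jensen's inequality, followed by the supremum over $u$ and $w$, gives \eqref{eq:mean}. \qed

\subsection{Continuation: Proof of Part (ii)}

For $\bm z\in\Omega_0$ the contractions $\Psi$ converge, so $\bm t^*$ has a limit $\bm g_\infty(\bm z)$. By part (i) and \eqref{eq:shift}, $\bm g\to\bm g_\infty$ and $\bm r\to\Rt_\infty^X(\bm g_\infty)$ in $L^2$ at each point of $\Omega_0$.

Let $f$ be a component of $\bm g$ or $\bm r$, and fix $\bm z^\circ\in\Omega$. By Section~\ref{sec:prelim}, the functions
\[
\bm z\mapsto\E f(\bm z)\qquad\text{and}\qquad
\bm z\mapsto\E\big[(f(\bm z)-\E f(\bm z))\,\overline{f(\bm z^\circ)}\big]
\]
are holomorphic and locally uniformly bounded on $\Omega$. On $\Omega_0$ the first converges and the second tends to zero. By Vitali's theorem the same is true on $\Omega$. At $\bm z=\bm z^\circ$ the second function is the variance of $f(\bm z^\circ)$. Hence $\bm g$ and $\bm r$ converge in $L^2$ throughout $\Omega$ to deterministic holomorphic limits $\bm g_\infty$ and $\bm r_\infty$. The required extension is $\bm\zeta=\bm z-\bm r_\infty$.

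Finally, fix $\bm z\in\Omega$ and write
\[
\bm G\,(\bm\zeta-\bm Y)=I+\bm G(\bm X-\bm r)+\bm G(\bm r-\bm r_\infty).
\]
The lemma gives $\|\E[\bm G(\bm X-\bm r)]\|\le C/\sqrt n$. Therefore $(\E\,\bm G)(\bm\zeta-\bm Y)=I+\Delta$ with $\|\Delta\|\to0$. For large $n$, the matrix $\bm\zeta-\bm Y$ is thus invertible with inverse $(I+\Delta)^{-1}\E\,\bm G$. Since $\E\,\bm G$ is bounded, \eqref{eq:limit} follows. \qed

\subsection{Overlaps Between Signal and Data Singular Vectors}

We now recover the overlap formula of \cite{LMG}, under the hypotheses of part (ii). Let $u$ be a deterministic unit left ($a=1$) or right ($a=2$) singular vector of $Y$ whose singular value tends to $s$. Let $\hat u_k$ and $\hat s_k$, for $k\le N_a$, be the singular vectors on the same side and the singular values of $R$. The overlaps are recorded by the probability measure
\[
\nu=\E\sum_k(\hat u_k^Tu)^2\,\tfrac12\big(\delta_{\hat s_k}+\delta_{-\hat s_k}\big)
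\]
on $[-2,2]$. By \eqref{eq:explicit} and \eqref{eq:limit}, for non-real $z$ and $\bm\zeta=\bm\zeta(z,z)$,
\begin{equation}\label{eq:overlap}
\int\frac{\nu(dx)}{z-x}=u^T\,\E\,G^R_{aa}(z,z)\,u\longrightarrow\frac{\zeta_b}{\zeta_1\zeta_2-s^2}.
\end{equation}
The denominator does not vanish. To see this, take $\eta=\im z>0$, so that $\im\E\,\bm G\preceq-\eta(|z|+2)^{-2}I$. Then $\im\bm G^Y(\bm\zeta)$ is negative definite for large $n$. This forces $\im\zeta_1,\im\zeta_2>0$, and so $\zeta_1\zeta_2\notin[0,\infty)$. The case $\eta<0$ follows by conjugation.

Thus $\nu$ converges weakly to the measure whose Stieltjes transform is the right side of \eqref{eq:overlap}. In the notation of \cite{LMG}, the absolutely continuous part of this measure has density $\frac12\rho_a^R(\hat s)\Phi_a(\hat s,s)$ at $\hat s>0$. Stieltjes inversion gives, for almost every $\hat s>0$,
\[
\rho_a^R(\hat s)\,\Phi_a(\hat s,s)=\frac2\pi\lim_{\eta\downarrow0}\,\im\frac{\zeta_b}{\zeta_1\zeta_2-s^2}\bigg|_{z=\hat s-i\eta}.
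\]
This describes overlaps summed over fixed windows of data singular values, not the overlap with one individual data vector.

\section{Discussion}\label{sec:discussion}

The closest earlier work is that of Pastur and Vasilchuk \cite{PV}. From it we take the target identity \eqref{eq:PV}, the definition of the shift as a ratio of traces, the exchange of the two summands, and the plan of solving the resulting system at large argument and continuing analytically. Inverting the mean resolvent, as at the end of part (ii), is in the spirit of \cite{Kargin,BBCF}. The block transforms and the passage to overlaps are from \cite{LMG}. The estimate \eqref{eq:signs} is the standard one behind randomized trace estimation \cite{Hutch}.

Reflections have also been used before in this subject. The pair $(\bm X,\bm X')$ is an exchangeable pair in the sense of Stein. Chatterjee \cite{Chat} used pairs generated by random complex reflections, together with a mixing-time bound, to prove concentration for spectra of sums. Bao, Erd\H{o}s and Schnelli \cite{BES} split a Householder reflection off a Haar matrix, and combine Gaussian integration by parts with concentration estimates to control single samples of the resolvent. \c{C}akmak and Opper \cite{CO} recently treated sums of positive definite matrices through an iteration analyzed by successive Householder conditioning \cite{Lu}, with asymptotic freeness as an input.

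The step we have not found in earlier work is the proof in Section~\ref{sec:reflection}: reflect along the sum of a fixed and a random vector, and use independence on both sides of the resolvent identity. It simplifies the route of \cite{PV,Kargin,BG17} in three ways: (1) nothing is differentiated, and the real case has no correction terms to track; (2) no variance or concentration bound for Haar measure is needed, since self-averaging follows from the relation itself; (3) the entries of a single sample are controlled by the same computation as the mean.

In their own settings, the longer arguments give finer information than ours. At fixed argument, \cite{Kargin,BG17} obtain an error $O(1/N)$ for the mean resolvent, and \cite{Kargin,BG17,BES} let the spectral parameter approach the real axis as $N$ grows. We prove neither refinement, and neither is part of \eqref{eq:main}.

\appendix

\section{Construction of the Block $\mathcal R$-Transform}\label{app:R}

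Let $\|M\|\le1$, and let $m_{a,k}=\int s^{2k}\rho_a^M(ds)\in[0,1]$. In the variable $\bm x=1/\bm z$, formula \eqref{eq:explicit} reads
\[
\bm g^M(1/\bm x)=\bm x+\bm x\,\bm\sigma(\bm x),\qquad
\sigma_a(\bm x)=\sum_{k\ge1}m_{a,k}(x_1x_2)^k .
\]
On $B=\{|\bm x|\le1/4\}$, the map $\bm x\,\bm\sigma(\bm x)$ vanishes at $0$ and has Lipschitz constant at most $\sum_{k\ge1}(2k+1)16^{-k}=47/225<1/4$. So for $|\bm t|\le3/16$, the map $\bm x\mapsto\bm t-\bm x\,\bm\sigma(\bm x)$ is a contraction of $B$. Its fixed point $\bm x(\bm t)$ is a uniform limit of holomorphic iterates, hence holomorphic for $|\bm t|<3/16$. At $\bm x=\bm x(\bm t)$,
\[
\mathcal R^M_a(\bm t)=\frac1{x_a}-\frac1{t_a}=\frac{\sigma_a(\bm x)/x_a}{1+\sigma_a(\bm x)} .
\]
The numerator is a power series, so the last expression also defines $\mathcal R_a^M$ at $t_a=0$.

On $B$ we have $|\sigma_a|\le1/15$ and $|\sigma_a/x_a|\le4/15$, so $|\Rt^M|\le2/7$. Cauchy's estimate on discs of radius $1/16$ bounds the derivative of $\Rt^M$ on $T$, in any unit direction, by $32/7<5$. This proves \eqref{eq:Rbounds}.

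If $|\xi_1|,|\xi_2|\ge9$, then $1/\bm\xi\in B$, and $\bm t=\bm g^M(\bm\xi)\in T$ by \eqref{eq:neumann}. Uniqueness of the fixed point gives $\bm x(\bm t)=1/\bm\xi$, which is \eqref{eq:Rdef}.

The construction uses only the moments $m_{a,k}$, so it applies equally to limiting distributions. If the $\rho_a^M$ converge weakly, the moments converge, and so $\sigma_a$ and $\sigma_a/x_a$ converge uniformly on $B$. Hence $\bm x(\bm t)$ and $\Rt^M(\bm t)$ converge.

\section{Variants of the Noise Model}\label{app:variants}

In this appendix $\bm z=(z,z)$ with $z$ non-real, so that $\|\bm G^R\|\le1/|\im z|$ for every $R$. The signal is as in part (ii).

\emph{Random singular values.} Any noise whose law is invariant under left and right orthogonal transformations has the law of $O_1X_0O_2^T$, with $X_0$ random and independent of $O_1,O_2$. Suppose that, almost surely, $\|X_0\|\le1$ for large $n$ and the $\rho_a^{X_0}$ converge to deterministic limits. Suitably scaled Gaussian noise at a fixed aspect ratio is an example. Then \eqref{eq:limit} holds conditionally on $X_0$, with a function $\bm\zeta$ that depends only on the limiting distributions. Dominated convergence removes the conditioning.

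\emph{Special orthogonal rotations and outliers.} A change of rank $k$ in $X$ changes $N^{-1}\operatorname{Tr}A\bm G^R$ by at most $4k\|A\|/(N|\im z|)$. Multiplying the last column of $O_a$ by $\det O_a$ produces a Haar element of $SO(N_a)$, and doing so for both $a$ changes $X$ by rank at most two. So the test-matrix form of \eqref{eq:limit} also holds for special orthogonal rotations. By the same bound, it persists if $o(n)$ singular values of $X_0$ exceed the norm bound.

\end{document}
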